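# A Short Convergence Proof of ADMM for Group Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ke, Shin, Lou, and Ahn proved that the alternating direction method of multipliers (ADMM), applied to a smooth convex loss with a nonconvex group regularizer, has a subsequence converging to a directional stationary solution. We give a short, self-contained proof of their theorem. It rests on one observation: the quadratic upper model of the loss at one iterate lies above the tangent plane at the next. Completing the square in their difference gives the entire descent estimate. Boundedness and stationarity then follow from a single inequality. When the subproblems are solved globally, the penalty parameter only needs to exceed the Lipschitz constant of the gradient of the loss.

**Keywords:** ADMM, Group sparsity, Directional stationarity, Nonconvex programming

## 1 Introduction

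In many regression models the features come in groups that should be kept or discarded together. Group LASSO [12] achieves this with a convex penalty, while group versions of SCAD [3] and MCP [13] give up convexity to reduce bias. Ke, Shin, Lou, and Ahn [5] placed these models in one formulation and solved it by ADMM [2]. Their main theorem [5, Theorem 11] states that, for a coercive objective and a penalty parameter above an explicit threshold, the iterates have limit points and these are stationary.

Two kinds of proof are commonly used for such results. The first estimates the change of a merit function under each of the three updates, and then checks that the primal decrease outweighs the dual increase. This is the method of Hong, Luo, and Razaviyayn [4], of Li and Pong [6], of [5], and of its recent extension to weakly convex regularizers [8]. The second, due to Themelis and Patrinos [11], is the closest to ours. It converts ADMM into Douglas–Rachford splitting, expands the change of an envelope function, and controls the remainder by a refined lower bound for smooth functions. Recent work also treats two nonsmooth blocks, using vanishing stepsizes [1] or an error bound and a sufficiently large penalty [7].

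We bypass these expansions by measuring two consecutive quadratic models of the loss from the same tangent plane. At the new iterate, the old model lies above the plane by at least a squared step length, and the new model lies above it by exactly a squared residual, with the same factor. The residual is shorter than the step, so descent follows.

The paper makes two contributions.

1. We derive sufficient descent by completing one square, with no reference to the regularizer.
2. We deduce [5, Theorems 11 and 12] at full strength from one inequality, for every initial point. The proof uses only calculus and elementary facts about convex functions.

Section 2 recalls the model, and Section 3 contains the complete proof. Section 4 compares it with earlier proofs and credits the ideas it borrows. Section 5 closes with a summary.

## 2 The Framework

Let $\mathcal G_1,\dots,\mathcal G_m$ partition $\{1,\dots,d\}$, let $\mathcal G^{\max}\triangleq\max_k\sqrt{|\mathcal G_k|}$, and write $\|\cdot\|$ for the Euclidean norm. For $\lambda>0$, the problem studied in [5] is

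$$
\min_{x\in\mathbb R^d}\ F(x)\triangleq L(x)+R(x),\qquad R(x)\triangleq\lambda\sum_{k=1}^m\sqrt{|\mathcal G_k|}\;p(\|x_{\mathcal G_k}\|). \tag{1}
$$

We put $P\triangleq p(\|\cdot\|)$ and keep the labels of [5] for the assumptions.

- **(P1)** $p:\mathbb R\to\mathbb R$ is even, $p(0)=0$, and $p$ is concave and non-decreasing on $[0,\infty)$.
- **(P3)** On $(0,\infty)$, $p'$ exists and is Lipschitz with constant $\mathrm{Lip}_p$.
- **(A1)** $\inf L>-\infty$.
- **(A2)** $\nabla L$ exists and is Lipschitz with constant $\mathrm{Lip}_L>0$.
- **(A3)** For some $\sigma\ge0$ and all $y,z$, we have $L(y)\ge L(z)+\langle\nabla L(z),y-z\rangle+\frac\sigma2\|y-z\|^2$.

Assumption (P1) is always in force. It makes $p$ continuous away from $0$, with $p\ge0=p(0)$. Hence $R$ is nonnegative and lower semicontinuous.

**Definition 1.** A point $x^*$ is *stationary* for a function $H$ if, for every $w\in\mathbb R^d$,

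$$
H'(x^*;w)\triangleq\lim_{h\to0^+}\frac{H(x^*+hw)-H(x^*)}{h}\ge0 .
$$

When $H$ is $R$ plus a differentiable function, this limit exists in $(-\infty,+\infty]$ by the concavity of $p$.

**Definition 2.** A function is *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$.

If $P$ is coercive then so is $R$, because $\max_k\|x_{\mathcal G_k}\|\ge\|x\|/\sqrt m$. Under (A1) both $L$ and $R$ are bounded below, so $F$ is coercive whenever $P$ or $L$ is.

## 3 The algorithm

For a penalty parameter $\rho>0$, let

$$
\mathcal L(x,z;v)\triangleq L(z)+R(x)+\rho\langle v,x-z\rangle+\frac\rho2\|x-z\|^2 .
$$

From an arbitrary initial point, ADMM computes

$$
\begin{cases}
x^{\tau+1}\in\operatorname{argmin}_x\mathcal L(x,z^\tau;v^\tau),\\
z^{\tau+1}\in\operatorname{argmin}_z\mathcal L(x^{\tau+1},z;v^\tau),\\
v^{\tau+1}=v^\tau+x^{\tau+1}-z^{\tau+1}.
\end{cases}\tag{2}
$$

### 3.1 x-subproblem

In (2), argmin denotes the set of global minimizers. In [5], the $x$-update is also allowed to be a stationary point of its subproblem. The two conventions agree by the following observation from [5, Lemma 1 and Corollary 5], which we reprove. This is our only use of (P3).

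**Lemma 1.** *Suppose $p$ is continuous, (P3) holds, and $\rho\ge\lambda\,\mathrm{Lip}_p\,\mathcal G^{\max}$. Then every stationary point of $\mathcal L(\cdot,z;v)$ is a global minimizer.*

*Proof.* The function $\varphi_k(t)\triangleq\lambda\sqrt{|\mathcal G_k|}\,p(t)+\frac\rho2t^2$ is continuous and non-decreasing on $[0,\infty)$. It is convex there, since (P3) makes $\varphi_k'$ non-decreasing. Hence $\sum_k\varphi_k(\|x_{\mathcal G_k}\|)$ is convex in $x$. So is $H\triangleq\mathcal L(\cdot,z;v)$, which differs from this sum by an affine function. At a stationary point $x$ we obtain $H(y)-H(x)\ge H'(x;y-x)\ge0$ for all $y$. □

### 3.2 Convergence analysis

Assume (A2) and (A3). Define the tangent plane and the quadratic model of $L$ at $z^\tau$ by

$$
T_\tau(y)\triangleq L(z^\tau)+\langle\nabla L(z^\tau),y-z^\tau\rangle,\qquad Q_\tau(y)\triangleq T_\tau(y)+\frac\rho2\|y-z^\tau\|^2 .
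$$

Assumption (A3), and integration of (A2) along the segment from $z^\tau$ to $y$, give

$$
\frac\sigma2\|y-z^\tau\|^2\le L(y)-T_\tau(y)\le\frac{\mathrm{Lip}_L}2\|y-z^\tau\|^2 . \tag{3}
$$

Consequently, when $\rho\ge\mathrm{Lip}_L$,

$$
T_\tau\le L\le Q_\tau\quad\text{for every }\tau. \tag{4}
$$

The first-order condition for the $z$-update reads $\nabla L(z^{\tau+1})=\rho(v^\tau+x^{\tau+1}-z^{\tau+1})=\rho v^{\tau+1}$. Thus, for $\tau\ge1$,

$$
\rho v^\tau=\nabla L(z^\tau),\qquad \rho\,(x^{\tau+1}-z^{\tau+1})=\nabla L(z^{\tau+1})-\nabla L(z^\tau). \tag{5}
$$

The first identity shows that $\mathcal L(\cdot,z^\tau;v^\tau)=R+Q_\tau$. Therefore $x^{\tau+1}$ minimizes $R+Q_\tau$.

**Lemma 2.** (sufficient descent) *Suppose (A2) and (A3) hold and $\rho>\mathrm{Lip}_L$. Put $c\triangleq(\rho^2-\mathrm{Lip}_L^2)/(2\rho)>0$. Then, for $\tau\ge1$,*

$$
Q_{\tau+1}(x^{\tau+1})\le Q_\tau(x^{\tau+1})-c\,\|z^{\tau+1}-z^\tau\|^2 .
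$$

*Proof.* Let $r\triangleq x^{\tau+1}-z^{\tau+1}$. By (5), the quadratic function $Q_\tau-T_{\tau+1}$ has gradient $\rho(y-z^\tau-r)$ at $y$. It therefore equals $\frac\rho2\|y-z^\tau-r\|^2$ plus a constant. The constant is nonnegative, because $T_{\tau+1}\le L\le Q_\tau$. Taking $y=x^{\tau+1}$ gives

$$
Q_\tau(x^{\tau+1})-T_{\tau+1}(x^{\tau+1})\ge\frac\rho2\|z^{\tau+1}-z^\tau\|^2 .
$$

By the definition of $Q_{\tau+1}$, followed by (5) and (A2),

$$
Q_{\tau+1}(x^{\tau+1})-T_{\tau+1}(x^{\tau+1})=\frac\rho2\|r\|^2\le\frac{\mathrm{Lip}_L^2}{2\rho}\|z^{\tau+1}-z^\tau\|^2 .
$$

Subtracting proves the claim. □

**Theorem 3.** (convergence) *Suppose (A1)–(A3) hold and $\rho>\mathrm{Lip}_L$. Every limit point of the sequence $\{(x^\tau,z^\tau,v^\tau)\}$ generated by (2) has the form $(x^*,x^*,\nabla L(x^*)/\rho)$, where $x^*$ is a stationary solution of (1). If $P$ or $L$ is coercive, the sequence is bounded.*

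*Proof.* Put $E_\tau\triangleq R(x^\tau)+Q_\tau(x^\tau)$. By (4), Lemma 2, and the minimality of $x^{\tau+1}$,

$$
F(x^{\tau+1})\le E_{\tau+1}\le R(y)+Q_\tau(y)-c\,\|z^{\tau+1}-z^\tau\|^2\qquad\forall y\in\mathbb R^d,\ \tau\ge1. \tag{6}
$$

First take $y=x^\tau$. This shows that $E_\tau$ is bounded below by $\inf F>-\infty$ and drops by at least $c\|z^{\tau+1}-z^\tau\|^2$ at each step. Hence $z^{\tau+1}-z^\tau\to0$, and then $x^\tau-z^\tau\to0$ by (5) and (A2). Moreover $F(x^{\tau+1})\le E_1$. In the coercive case $x^\tau$ is therefore bounded, and so are $z^\tau$ and $v^\tau=\nabla L(z^\tau)/\rho$.

Next take any $y$. Since $T_\tau\le L$, inequality (6) gives

$$
F(x^{\tau+1})\le F(y)+\frac\rho2\|y-z^\tau\|^2 .
$$

Suppose $x^{\tau+1}\to x^*$ along a subsequence. Along it, $z^{\tau+1}$ and $z^\tau$ tend to $x^*$, and $v^{\tau+1}$ tends to $\nabla L(x^*)/\rho$. By lower semicontinuity,

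$$
F(x^*)\le F(y)+\frac\rho2\|y-x^*\|^2\qquad\forall y\in\mathbb R^d. \tag{7}
$$

With $y=x^*+hw$ and $h>0$, this says $\big(F(x^*+hw)-F(x^*)\big)/h\ge-\frac\rho2h\|w\|^2$. Letting $h\to0^+$ yields $F'(x^*;w)\ge0$. □

The result of Ke, Shin, Lou, and Ahn now follows.

**Theorem 4.** ([5, Theorems 11 and 12]) *Suppose (P3) and (A1)–(A3) hold, and*

$$
\rho>\max\left\{\lambda\,\mathrm{Lip}_p\,\mathcal G^{\max},\ \frac{\sqrt{\sigma^2+8\,\mathrm{Lip}_L^2}-\sigma}{2}\right\}.
$$

*Suppose also that $P$ or $L$ is coercive, or that the sequence generated by (2) is bounded. Then the sequence has a convergent subsequence, and at every limit point $x^*=z^*$ is a stationary solution of (1). For continuous $p$, this remains true if each $x$-update is only required to be stationary for its subproblem.*

*Proof.* The second bound on $\rho$ says that $\rho(\rho+\sigma)>2\,\mathrm{Lip}_L^2$. Since $\sigma\le\mathrm{Lip}_L$ by (3), it forces $\rho>\mathrm{Lip}_L$. Apply Theorem 3 and the Bolzano–Weierstrass theorem. The last assertion follows from Lemma 1. □

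*Remark.* Continuity of $p$ at $0$ is used tacitly in [5, Lemma 1], and the last assertion of Theorem 4 is false without it. Take $d=\lambda=1$, $\rho=2$, $L(z)=\frac12(z-1)^2$, and $p(t)=1$ for $t\ne0$. Both $0$ and $z^\tau-v^\tau$ are stationary for the $x$-subproblem. The iterates can then alternate between $(0,\frac17,-\frac37)$ and $(\frac47,\frac37,-\frac27)$, although $\frac47$ is not stationary for $F$.

## 4 Comparison with earlier proofs

**Borrowed ideas.** The quantity $E_\tau$ is the usual augmented Lagrangian value. The identities (5) and the bound $F(x^\tau)\le E_\tau$ appear in [4, Lemmas 2.1 and 2.3] and in [5]. Viewing the nonsmooth update as minimization of $R+Q_\tau$ comes from [10] and [11, Section 3]. Stationarity is deduced from an inequality like (7) in [5]. Minimizing the gap between a quadratic upper model and a tangent plane is the classical device behind the inequality

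$$
L(y)\ge L(z)+\langle\nabla L(z),y-z\rangle+\frac1{2\,\mathrm{Lip}_L}\|\nabla L(y)-\nabla L(z)\|^2 \tag{8}
$$

in [9, Theorem 2.1.5]. Our contribution is the observation that this gap, evaluated at the ADMM iterate $x^{\tau+1}$, already gives the whole descent estimate. To our knowledge, this shortcut has not been used before.

**Update-by-update proofs.** In [5], descent takes four lemmas (Lemmas 7–10), supported by a weak convexity inequality for the regularizer. The proof then shows that the increments of all three sequences vanish, passes to the limit in both subproblems, and adds the results. The proof in [8] has the same structure. Here Lemma 2 replaces the four lemmas, and no dual increase has to be estimated. The limit is taken in (6), the same inequality that gave descent.

**The envelope proof.** The analysis in [11] covers much more, including nonconvex losses, relaxation, and general linear constraints. A fair comparison first specializes it to (2) and removes the passage to Douglas–Rachford splitting. Its descent proof then still has two stages. It expands the merit function and cancels inner products to reach [11, (4.6)]. It then bounds the remainder by (8), which needs its own proof. Lemma 2 is about as long as the proof of (8) alone, and the expansion stage disappears. The estimate of Lemma 2 can be recovered from those two stages, and the range $\rho>\mathrm{Lip}_L$ is due to [11]. We claim only the shorter derivation.

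## 5 Conclusion

We proved the ADMM convergence theorem of [5] by comparing a quadratic model with a tangent plane and then using inequality (6) twice. With global $x$-updates, the argument needs neither (P3) nor the bound $\rho>\lambda\,\mathrm{Lip}_p\,\mathcal G^{\max}$. It therefore also covers the group $\ell_{1/2}$ penalty, which is tested in [5] but violates (P3). For $\sigma=0$, it replaces the threshold $\sqrt2\,\mathrm{Lip}_L$ of [5, 8] by $\mathrm{Lip}_L$. Like the original theorem, it relies on (A2) and does not cover the Poisson loss.
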